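# Shape-Dependent Scaling of the Small-Turn Delay of Compact Schools in a Fish Schooling Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a fish school takes to follow a common stimulus in the model of Gautrais et al., in the controlled form introduced by Ogura and Wakamiya. We treat small turns of noise-free, aligned schools that are compact, meaning that all pairwise distances lie in the orientation range. Without blind zones, the delay grows linearly with the number $N$ of fish. We show that, with blind zones, its growth depends on the shape of the front. For a fixed stimulus strength and schools that evenly fill a convex body, the delay has order $N$ if the front is blunt. If the front is asymptotically a cone strictly inside the blind cone, the delay has order $N^s$ with $0<s<1$, $\log^2N$, or $\log N$, according to the sign of an explicit integral on the hyperbolic plane. Circular fronts have a unique critical angle and realize every exponent $s$. For pointed schools with strongly connected networks, the reduced-order model with constant weights always predicts order $N/\log N$. The model weighted by eigenvector centrality has the correct order throughout the power-law regime.

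## 1. Introduction

Animal groups respond to their surroundings through interactions among their members. In fish schools, these interactions are commonly modeled by repulsion, alignment, and attraction [1,2]. The models include a blind zone behind each fish, so that one individual can follow another without being followed in return.

Motivated by the guidance of fish with light, Ogura and Wakamiya [3] added an external stimulus to the model of Gautrais et al. [2] and proposed two reduced-order models for predictive control. One averages the individuals with constant weights, and the other uses the normalized eigenvector centrality of the alignment network. Their one-step error bounds and simulations favor the latter.

In both reductions, the stimulus acting on a fish is divided by its number of neighbors. A fish with few neighbors is therefore easy to steer, and the blind zone places such fish at the front. This suggests a question that we have not found in the literature: *can the shape of the front change the rate at which the turning delay grows with the size of the school?* We answer it affirmatively for small turns of noise-free, aligned, compact schools.

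This paper makes three contributions. First, we prove that widening the blind zone never increases the delay of such a school. Second, for schools that evenly fill a blunt or a pointed convex body, we determine the order of the delay. Four regimes occur, and in two of them we obtain the leading constant. Third, for pointed schools with strongly connected networks, we show that constant weights overestimate the delay by a factor polynomial in the school size. Centrality weights never overestimate it, and they give the correct order in the power-law regime.

Section 2 reviews related work, and Section 3 defines the delay. Section 4 states the results, which Section 5 evaluates for the viewing angle used in [3]. The proofs are in the appendices.

## 2. Related Work

The response of flocks has been studied mainly in statistical physics. Kyriakopoulos et al. [4] derived scaling laws for the response of spatially homogeneous flocks to a uniform field. Tian et al. [5] found numerically that a restricted view can accelerate consensus. Hang et al. [6] attributed fast front-to-back propagation of turns to nonreciprocal vision. Closest to our work, Cavagna et al. [7] related the noise-driven relaxation time of a flock to its eigenvector centrality. They observed numerically that the centrality can localize on random clumps near the boundary. In our setting, the effect comes from the macroscopic shape and is present even for a lattice.

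Scaling laws also appear in formation control. Hao et al. [8] showed that the stability margin of a lattice formation depends on its aspect ratio. Hao and Barooah [9] showed that asymmetric weights give a size-independent convergence rate on lattices. These works prescribe nearest-neighbor weights. Here, the network is generated by the blind zone, and the exponent varies continuously among shapes that are dilated equally in all directions.

Our proofs use several established ideas: monotone coupling, tilted operators of Markov additive processes [10], and Lyapunov functions for random walks [11]. The auxiliary chain in Appendix B is related to records in partially ordered sets [12].

## 3. Fish Schooling Model

### 3.1. Controlled Model

The school consists of $N\ge2$ fish with positions $x_i(k)\in\mathbb R^3$ and unit directions $V_i(k)$. Fish $i$ sees fish $j\neq i$ if $\angle(V_i,x_j-x_i)\le\psi$, where $\pi/2<\psi<\pi$. A visible fish is in the orientation range if its distance lies in $(r_r,r_o]$.

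Let $\mathcal N_i$ be the set of fish that $i$ sees, and let $n_i=|\mathcal N_i|$. If all of them are in the orientation range, the desired direction of fish $i$ is
$$D_i=\sum_{j\in\mathcal N_i}V_j+\xi u .$$
The unit vector $u$ is the common stimulus, and $\xi>0$ is its strength. In each step, $x_i$ advances by $\tau vV_i$, and $V_i$ rotates toward $D_i$ by at most a fixed angle $\tau\theta>0$. This is the noise-free model $\Sigma_{\rm orig}$ of [3]. Its repulsion and attraction terms will remain inactive.

**Definition 3.1.** A school is *compact and aligned* with direction $e$ if $V_i(0)=e$ for all $i$ and, for all $i\ne j$,
$$r_r<\|x_j(0)-x_i(0)\|<r_o,\qquad \angle(e,x_j(0)-x_i(0))\ne\psi .$$

Put $b=\tan(\pi-\psi)$, and define the *blind cone*
$$\mathcal C=\{-te+y\mid y\perp e,\ \|y\|<bt\}.$$
In a compact and aligned school, fish $i$ sees $j\ne i$ exactly when $x_j-x_i\notin\mathcal C$.

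### 3.2. Turning Delay

Using the initial network, let $P_{ij}=1/(n_i+\xi)$ for $j\in\mathcal N_i$, and let $P_{ij}=0$ otherwise. We define the *turning delay* by
$$T=\frac1N\mathbf 1^\top(I-P)^{-1}\mathbf 1. \tag{1}$$
The following proposition relates $T$ to the mass center $\bar x$ of the nonlinear model.

**Proposition 3.2.** Apply a constant stimulus $u$ to a compact and aligned school. If $\|u-e\|$ is sufficiently small, then the network never changes, every $V_i(k)$ converges to $u$, and
$$\lim_{k\to\infty}\bigl(\bar x(k)-\bar x(0)-k\tau vu\bigr)=\tau vT(e-u)+O(\|u-e\|^2).$$
The smallness threshold and the implied constant may depend on the school and the parameters.

*Proof.* See Appendix A. ∎

Thus, to first order, the mass center ends up where it would be if it kept its old course for $T$ steps and then turned instantly. If every fish sees all the others, then $T=1+(N-1)/\xi$.

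### 3.3. Prediction Models

Suppose that the network is strongly connected. Let $W$ be its row-normalized adjacency matrix. The normalized eigenvector centrality $\beta$ is the probability vector with $\beta^\top W=\beta^\top$.

For a compact and aligned school, both reduced-order models of [3] replace $\hat V$ by the normalization of $\hat V+g\xi u$ in each step. Their gains $g$ are
$$g_{\rm stc}=\frac1N\sum_i\frac1{n_i},\qquad g_{\rm dyn}=\sum_i\frac{\beta_i}{n_i}.$$
To first order, $\hat V-u$ is divided by $1+g\xi$ in each step. The predicted delays are therefore
$$T_{\rm stc}=1+\frac1{\xi g_{\rm stc}},\qquad T_{\rm dyn}=1+\frac1{\xi g_{\rm dyn}}.$$

## 4. Delay Analysis

We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. The closed ball of radius $r$ about the origin is denoted by $\mathbb B(r)$.

### 4.1. Viewing Angle

Our first result requires no assumption on the shape.

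**Theorem 4.1.** For fixed positions of a compact and aligned school, $T$ is nondecreasing in $\psi$, and
$$\sum_{l=1}^N\frac{1+\xi/N}{l+\xi}\le T\le1+\frac{N-1}{\xi}. \tag{2}$$
If the network is strongly connected, then $T_{\rm dyn}\le T$.

*Proof.* See Appendix B. ∎

For fixed $\xi$, the delay thus lies between the orders $\log N$ and $N$. We next determine where it lies.

### 4.2. School Shape

Let $\Omega$ be a compact convex set that contains the origin and has nonempty interior. Choose the unit of length so that the density of fish is one. We say that the set $X$ of positions *evenly fills* $L\Omega$, where $L\ge1$, if $X\subset L\Omega$ and
$$\bigl|\#(X\cap S)-\operatorname{vol}(L\Omega\cap S)\bigr|\le C_0r^{3-\delta} \tag{3}$$
for all $r\ge1$ and all convex sets $S\subset\mathbb B(r)$. Here, $C_0>0$ and $\delta\in(0,1]$ are fixed. This implies $N\asymp L^3$. Lattices and their bounded perturbations, intersected with $L\Omega$, satisfy (3) with $\delta=1$.

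**Definition 4.2.** The body $\Omega$ is *blunt* if there is no $x\in\Omega$ with $\Omega\subset x+\overline{\mathcal C}$. It is *pointed* if its tangent cone $K=\overline{\bigcup_{\lambda>0}\lambda\Omega}$ satisfies $K\setminus\{0\}\subset\mathcal C$ and
$$\operatorname{vol}\bigl((K\setminus\Omega)\cap\mathbb B(r)\bigr)\le C_0r^{3+\delta}\qquad(r>0). \tag{4}$$

Every smooth body is blunt. Condition (4) holds, for suitable $C_0$, for polytopes and truncated cones.

To describe a pointed front, we regard $\mathcal C$ as a light cone. For $x=-te+y$ and $x'=-t'e+y'$, put
$$\langle x,x'\rangle=tt'-b^{-2}y^\top y'.$$
The surface $\mathbb H=\{\omega\in\mathcal C\mid\langle\omega,\omega\rangle=1\}$ is a hyperbolic plane, and $B=K\cap\mathbb H$ is a compact convex subset of it. Let $d\omega$ denote hyperbolic area, and define
$$\Delta(\omega,\omega')=3\operatorname{arcosh}\langle\omega,\omega'\rangle,\qquad a(\omega)=\int_Be^{\Delta(\omega,\omega')}\,d\omega'.$$
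Thus, $\Delta$ is three times the hyperbolic distance. The regime is determined by
$$\mu=\frac{\iint_{B\times B}\Delta\,e^{\Delta}\,d\omega\,d\omega'}{\iint_{B\times B}e^{\Delta}\,d\omega\,d\omega'}-1. \tag{5}$$
For $q<1$, let $\Lambda(q)$ be the largest eigenvalue of the operator
$$(\mathcal A_q\varphi)(\omega)=\frac1{(1-q)\,a(\omega)}\int_Be^{(1-q)\Delta(\omega,\omega')}\varphi(\omega')\,d\omega'.$$

**Lemma 4.3.** The function $\Lambda$ is real analytic and strictly log-convex. It satisfies $\Lambda(0)=1$, $\Lambda'(0)=-\mu$, and $\Lambda(q)\to\infty$ as $q\uparrow1$. If $\mu=0$, then $\Lambda''(0)\ge1$.

*Proof.* See Appendix C.1. ∎

Hence, if $\mu>0$, there is a unique $s\in(0,1)$ with $\Lambda(s)=1$. We can now state our main result.

**Theorem 4.4.** Suppose that a compact and aligned school evenly fills $L\Omega$, and let $1\le\xi\le N/2$. If $\Omega$ is blunt, then $T\asymp N/\xi$. If $\Omega$ is pointed, then
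$$
\begin{aligned}
T&\asymp (N/\xi)^s &&\text{if }\mu>0,\\
T&=\frac{\log^2(N/\xi)}{\Lambda''(0)}+O\bigl(\log(N/\xi)\bigr)&&\text{if }\mu=0,\\
T&=\frac{\log(N/\xi)}{|\mu|}+O(1)&&\text{if }\mu<0.
\end{aligned}
$$
The implied constants depend only on $\Omega$, $e$, $\psi$, $C_0$, and $\delta$.

*Proof.* See Appendix C. ∎

The theorem has the following interpretation. By (1), $T$ is the mean lifetime of a walker that starts at a random fish. At fish $i$, the walker is absorbed with probability $\xi/(n_i+\xi)$, and otherwise it jumps to a random visible fish. Absorption is likely only near the tip, and $\mu$ is the drift of the logarithmic distance from the tip, up to a factor of three. A narrow front draws the walker to the tip. A wider front lets it move sideways and backward, so that reaching the tip becomes a rare event.

**Corollary 4.5.** Let $K$ be a circular cone about $-e$ with half-angle $\chi<\pi-\psi$, and put $\kappa=\tan\chi/\tan(\pi-\psi)$. There is a constant $\kappa_c\in(0,1)$ such that $\mu$ has the sign of $\kappa-\kappa_c$. On $(\kappa_c,1)$, the exponent $s$ increases continuously and strictly from $0$ to $1$.

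*Proof.* See Appendix D. ∎

### 4.3. Accuracy of the Prediction Models

For large blunt schools, the proof of Theorem 4.4 shows that $n_i\asymp N$ for all $i$. Both prediction models then have the correct order. Pointed schools separate them.

**Theorem 4.6.** Fix $\xi\ge1$ and a pointed body $\Omega$. Consider compact and aligned schools that evenly fill $L\Omega$ and have strongly connected networks. As $N\to\infty$,
$$T_{\rm stc}\asymp N/\log N.$$
If $\mu>0$, then $T_{\rm dyn}\asymp T\asymp N^s$. If $\mu\le0$, then $1\le T_{\rm dyn}\le T=O(\log^2N)$.

*Proof.* See Appendix E. ∎

In the power-law regime, constant weights thus overestimate the delay by a factor of order $N^{1-s}/\log N$.

**Remark 4.7.** The connectivity assumption can be met for every $\kappa$. Fill a truncated circular cone with a lattice, and delete the fish within a large fixed depth of the tip. This preserves (3) with a larger $C_0$. In each remaining transverse slab of a suitable fixed thickness, any two fish are mutually visible to a third fish that is laterally far from both. Overlapping slabs give strong connectivity.

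## 5. Numerical Example

### 5.1. Circular Front

We show that $0.29<\kappa_c<0.31$. For a circular front, $B$ is a hyperbolic disk of radius $\varrho=\operatorname{artanh}\kappa$. Define the nonnegative increasing function
$$\Phi(x)=1+(x-1)e^x=\sum_{k\ge2}\frac{k-1}{k!}x^k\qquad(x\ge0).$$
By (5), $\mu$ has the sign of $\overline\Phi-1$, where $\overline\Phi$ is the mean of $\Phi(\Delta)$ over $B\times B$.

The distance $d$ between two independent uniform points of the Euclidean unit disk has moments $\mathbb E d^k=4(k+1)!/\bigl((k+4)\Gamma(k/2+2)^2\bigr)$. Hence,
$$\Psi(x):=\mathbb E\,\Phi(xd)=\sum_{k\ge2}\frac{4(k^2-1)}{(k+4)\Gamma(k/2+2)^2}\,x^k .$$
The exponential map from the Euclidean disk of radius $\varrho$ onto $B$ multiplies distances and areas by factors in $[1,\lambda]$, where $\lambda=\sinh\varrho/\varrho$. Therefore,
$$\lambda^{-2}\Psi(3\varrho)\le\overline\Phi\le\lambda^2\Psi(3\sinh\varrho).$$
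For $\kappa\le0.31$, we have $\lambda^2<1.04$. At $\kappa=0.29$, we have $3\sinh\varrho<0.91$ and $\Psi(0.91)<0.94$, so $\mu<0$. At $\kappa=0.31$, we have $3\varrho>0.96$ and $\Psi(0.96)>1.06$, so $\mu>0$.

For the viewing angle $\psi=135^\circ$ used in [3], the critical half-angle $\chi_c$ therefore lies between $16.1^\circ$ and $17.3^\circ$. For truncated circular cones and fixed $\xi\ge1$, we obtain the following orders.

| Half-angle of the front | Order of the delay |
|---|---|
| $0<\chi<\chi_c$ | $\log N$ |
| $\chi=\chi_c$ | $\log^2N$ |
| $\chi_c<\chi<45^\circ$ | $N^s$, with $s$ increasing from $0$ to $1$ |
| $45^\circ<\chi<90^\circ$ | $N$ |

### 5.2. Discussion

The results have several restrictions. Compactness requires $r_o/r_r$ to grow at least as $N^{1/3}$, so the limit does not describe extended schools with fixed sensing radii. The admissible turning angle in Proposition 3.2 is not claimed to be uniform in $N$. The shape is an initial condition, and we do not claim that pointed fronts emerge spontaneously. We also do not treat the borderline case in which $K$ lies in $\overline{\mathcal C}$ and touches its boundary along a ray.

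The simulations in [3] start from round schools with noise and attraction. Theorem 4.6 therefore does not account for the particular improvement measured there. It identifies a setting in which the advantage of centrality weights provably grows without bound.

## 6. Conclusion

We determined the small-turn delay of noise-free, aligned, compact schools that evenly fill blunt or pointed convex bodies. The delay passes through logarithmic, squared-logarithmic, power-law, and linear regimes as a circular front widens. For strongly connected networks, centrality weights capture the power law, and constant weights do not. Extensions to turns of a fixed size, to noisy schools, and to schools larger than the sensing radius remain open.

## Appendix A. Proof of Proposition 3.2

Put $y_i=V_i-u$, $\|y\|=\max_i\|y_i\|$, and $\varepsilon=\|u-e\|$. While the network is unchanged and $\|y\|$ is small, the limit on the rotation is inactive. Then $V_i(k+1)$ is the normalization of $u+(Py(k))_i$. Since $u^\top y_j=-\|y_j\|^2/2$, Taylor's formula gives
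$$y(k+1)=Py(k)+O(\|y(k)\|^2).$$
The row sums of $P$ are less than some $\lambda<1$. For small $\varepsilon$, it follows that $\|y(k)\|\le\varepsilon\lambda^k$ while the network is unchanged.

During this time, relative positions move by at most $2\tau v\varepsilon/(1-\lambda)$ and directions by at most $2\varepsilon$. The strict conditions of Definition 3.1 therefore persist, and by induction the network never changes. Summing the recursion gives
$$\sum_{k\ge0}y(k)=(I-P)^{-1}y(0)+O(\varepsilon^2).$$
Averaging over the fish proves the claim. ∎

## Appendix B. Proof of Theorem 4.1

Write $i\prec j$ if $x_j-x_i\in\mathcal C$. This is a strict partial order, and $n_i=N-1-\#\{j\mid i\prec j\}$. Formula (1) makes sense for any strict partial order.

Let $U_0,U_1,\dots$ be independent and uniform on the school. Put $Y_0=U_0$. Let $Y_{k+1}=Y_k$ if $Y_k\prec U_{k+1}$, and let $Y_{k+1}=U_{k+1}$ otherwise. This chain has transition matrix $I-\mathcal L/N$, where $\mathcal L$ is the out-degree Laplacian of the network. Since $I-P=\operatorname{diag}(n_i+\xi)^{-1}(\mathcal L+\xi I)$, we obtain
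$$T=1+\frac1N\mathbf 1^\top(\mathcal L+\xi I)^{-1}n=1+\frac1{N+\xi}\sum_{k\ge0}\Bigl(\frac N{N+\xi}\Bigr)^k\,\mathbb E\,n_{Y_k}. \tag{6}$$

Let $\prec'$ be a partial order contained in $\prec$, and drive its chain $Y'$ by the same $U_k$. We claim that $Y_k\preceq Y_k'$ implies $Y_{k+1}\preceq Y'_{k+1}$. If $Y_k\prec U_{k+1}$, then $Y_{k+1}=Y_k$ precedes or equals both possible values of $Y'_{k+1}$. Otherwise, transitivity excludes $Y_k'\prec'U_{k+1}$, and both chains move to $U_{k+1}$. This proves the claim.

Moreover, $i\preceq j$ implies $n_i\le n'_j$. By (6), we conclude that $T\le T'$, which proves monotonicity in $\psi$. Taking $\prec'$ to be empty gives the upper bound in (2). Comparing $\prec$ with a total order that extends it gives the lower bound, because a total order has $\mathbb E\,n_{Y_k}=\sum_{j=1}^{N-1}(j/N)^{k+1}$.

Finally, $Y_1\preceq U_1$. Coupling $Y$ with a copy restarted from $U_1$ at time one shows that $\mathbb E\,n_{Y_k}$ is nonincreasing in $k$. If the network is strongly connected, the chain is irreducible and aperiodic, with stationary probabilities $\beta_i/(n_ig_{\rm dyn})$. Thus, $\mathbb E\,n_{Y_k}$ decreases to $1/g_{\rm dyn}$, and (6) gives $T\ge T_{\rm dyn}$. ∎

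## Appendix C. Proof of Theorem 4.4

We write $c,C$ for positive constants with the dependence allowed in the theorem. Put $H=N/\xi$. Since $1\le T\le1+H$, we may assume that $H$, and hence $L$, is large.

If $\Omega$ is blunt, the continuous function $x\mapsto\operatorname{vol}(\Omega\setminus(x+\mathcal C))$ is positive on $\Omega$. By (3), $n_i\ge cN$ for all $i$. All row sums of $P$ are then at least $cN/(cN+\xi)$, so $T\ge cH$. This settles the blunt case. From now on, $\Omega$ is pointed.

### C.1. Proof of Lemma 4.3

We use two standard facts [13,14]. An integral operator on $C(B)$ with a continuous, strictly positive kernel has its spectral radius as an algebraically simple, isolated eigenvalue, with a strictly positive eigenfunction. Such an eigenvalue and its normalized eigenfunction depend analytically on analytic parameters of the operator.

Let $\varphi_q$ be the eigenfunction of $\mathcal A_q$ with mean one on $B$. Then $\Lambda(0)=1$ and $\varphi_0=1$. Both $\Lambda$ and $\varphi_q$ extend analytically to a complex disk about $q=0$. The eigenvalue equation shows that $\varphi_q$ is Lipschitz on $B$, locally uniformly in $q$.

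For real $q$, the operator is self-adjoint on $L^2(a\,d\omega)$. Therefore,
$$(1-q)\Lambda(q)=\sup_{\varphi\ge0,\ \varphi\ne0}\frac{\iint e^{(1-q)\Delta}\varphi(\omega)\varphi(\omega')\,d\omega\,d\omega'}{\int a\varphi^2\,d\omega}.$$
The right side is a supremum of log-convex functions, so $(\log\Lambda)''\ge(1-q)^{-2}$. Taking $\varphi=1$ bounds the right side below by a positive constant, so $\Lambda(q)\to\infty$ as $q\uparrow1$. The choice $\varphi=1$ is optimal at $q=0$, so the derivatives there agree. This gives $\Lambda'(0)=-\mu$. When $\mu=0$, we have $\Lambda''(0)=(\log\Lambda)''(0)\ge1$. ∎

### C.2. Approximate Eigenfunctions

Write $x\in K$ as $x=m^{1/3}\omega$ with $\omega\in B$, choosing $\omega$ arbitrarily at the tip. Then $m\asymp\|x\|^3$ and $dx=(b^2/3)\,dm\,d\omega$. With $\rho=m^{1/3}$, we have
$$\langle x'-x,x'-x\rangle=(\rho'-\rho e^{\Delta/3})(\rho'-\rho e^{-\Delta/3}).$$
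Moreover, $\langle x'-x,\omega+\omega'\rangle$ has the sign of $\rho'-\rho$. Hence,
$$x'-x\notin\mathcal C\iff m'\le m\,e^{\Delta(\omega,\omega')}. \tag{7}$$

Convexity and (3) give
$$cw-C\le\#\{i\mid m_i\le w\}\le Cw\qquad(1\le w\le CN). \tag{8}$$
Since $\Delta$ is bounded, (7) and (8) imply $n_i+1\asymp m_i+1$. Define
$$z_i=\max(1,m_i/\xi)\in[1,CH],\qquad p_i=\frac{\xi}{n_i+\xi}\asymp\frac1{z_i}.$$

We regard vectors as functions on the school, and we write $\bar f$ for the average of $f$. By (8),
$$\overline{z^{-q}}\le C_qH^{-q}\qquad(q<1). \tag{9}$$
Define also
$$h_q(i)=z_i^{-q}\varphi_q(\omega_i),\qquad d_\alpha=z^{-\alpha}+(z/H)^\alpha .$$
Let $q_0=(1+s)/2$ if $\mu>0$, and let $q_0=1/2$ otherwise. Let $Q$ be the union of $[-1,q_0]$ and a small closed complex disk about zero.

**Lemma C.1.** There is $\zeta\in(0,1)$ such that, for all $q\in Q$ and at every fish,
$$\bigl|z^q\bigl(Ph_q-\Lambda(q)h_q\bigr)\bigr|\le Cd_\zeta .$$

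*Proof.* Fix $i$. By (7), the visible region $\mathcal V=K\setminus(x_i+\mathcal C)$ lies in $\mathbb B(r)$ for some $r\ge1$ with $r^3\asymp\xi z_i$. Its intersection with any cube $S$ is a difference of two nested convex subsets of $\mathbb B(r)$. Conditions (3) and (4) therefore give
$$\bigl|\#(X\cap S\cap\mathcal V)-\operatorname{vol}(S\cap\mathcal V)\bigr|\le Cr^3d,\qquad d=d_{\delta/3}(i)\le C. \tag{10}$$

We compare the sum and the integral over $\mathcal V$ of
$$F(x)=z_i^q\max(1,m/\xi)^{-q}\varphi_q(\omega).$$
On $K\cap\mathbb B(r)$, this function satisfies $|F(x)|\le C\min\bigl(z_i,(r/\|x\|)^3\bigr)^{q_0}$. Let $0<\lambda\le1$. Separating $\mathbb B(\xi^{1/3})$ and using dyadic shells outside it, we find that both the sum and the integral of $|F|$ over $\mathcal V\cap\mathbb B(3\lambda r)$ are at most
$$Cr^3\bigl(z_i^{q_0-1}+\lambda^{3(1-q_0)}\bigr).$$

Now partition space into cubes of side $\lambda^5r$. Those meeting $\mathbb B(\lambda r)$ lie in $\mathbb B(3\lambda r)$. At most $C\lambda^{-15}$ other cubes meet $\mathcal V$. On the part of each of them in $K\cap\mathbb B(r)$, we have $|F|\le C\lambda^{-3}$, and $F$ has Lipschitz constant at most $C\lambda^{-4}/r$. By (10), these cubes contribute an error of at most $Cr^3(\lambda+d\lambda^{-18})$.

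Choose $\lambda=\min(1,d^{1/19})$. The total error is then $O(\xi z_id_\zeta(i))$ for a sufficiently small $\zeta\in(0,1-q_0)$. Omitting the term $j=i$ from the sum is covered by the same bound.

Suppose that $m_i\ge\xi$. Replacing $\max(1,m/\xi)$ by $m/\xi$ changes the integral by $O(\xi z_i^{q_0})$. By (7), the resulting integral is
$$\frac{b^2m_i}{3(1-q)}\int_Be^{(1-q)\Delta(\omega_i,\omega')}\varphi_q(\omega')\,d\omega'=\operatorname{vol}(\mathcal V)\,\Lambda(q)\varphi_q(\omega_i).$$
Consequently,
$$z_i^q\sum_{j\in\mathcal N_i}h_q(j)=\operatorname{vol}(\mathcal V)\Lambda(q)\varphi_q(\omega_i)+O(\xi z_id_\zeta(i)).$$
This also holds if $m_i<\xi$, because then $d_\zeta(i)\ge1$ and both the left side and the main term are $O(\xi)$. Taking $q=0$ gives $n_i+\xi=\operatorname{vol}(\mathcal V)+O(\xi z_id_\zeta(i))$. Substituting this and dividing by $n_i+\xi\asymp\xi z_i$ proves the lemma. ∎

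### C.3. Occupation Estimates

Define the positive functional $\nu(f)=N^{-1}\mathbf 1^\top(I-P)^{-1}f$. For a set of fish, $\nu$ is applied to its indicator. Since $(I-P)\mathbf 1=p$, we have
$$T=\nu(\mathbf 1),\qquad\nu((I-P)f)=\bar f,\qquad\nu(p)=1. \tag{11}$$

Fix a small $\gamma\in(0,\min(\zeta,1/2))$. By Lemma 4.3, we can arrange that:

- if $\mu>0$, then $0<s-\gamma$, $s+\gamma<q_0$, and $\Lambda(s-\gamma)<1<\Lambda(s+\gamma)$;
- if $\mu=0$, then $\Lambda(\gamma)>1$ and $\Lambda(-\gamma)>1$;
- if $\mu<0$, then $\Lambda(-\gamma)<1<\Lambda(\gamma)$.

We call the two values of $q$ listed in each case *admissible*.

For a large constant $Z$, and $H>Z^2$, divide the school into the front $\mathcal F=\{z\le Z\}$, the rear $\mathcal R=\{z\ge H/Z\}$, and the remaining middle $\mathcal M$. On $\mathcal M$,
$$d_\zeta\le2Z^{-\zeta},\qquad d_\zeta\le Z^{\gamma-\zeta}d_\gamma. \tag{12}$$
For admissible $q$ and large $Z$, Lemma C.1 thus gives
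$$\operatorname{sgn}(\Lambda(q)-1)\,(P-I)h_q\ge cz^{-q}\quad\text{on }\mathcal M, \tag{13}$$
where $c$ does not depend on $Z$. We will enlarge $Z$ once more when using (12) below. Apart from that step, constants may depend on $Z$.

We have $|(P-I)h_q|\le Cz^{-q}$ everywhere. Moreover, $\nu(\mathcal F)\le C$, because $p\ge c$ on $\mathcal F$. Applying (11) to $h_q$ and using (9) and (13), we obtain
$$\nu(z^{-q})\le C\bigl(1+H^{-q}(1+\nu(\mathcal R))\bigr) \tag{14}$$
for admissible $q$. The next lemma controls $\nu(\mathcal R)$.

**Lemma C.2.** Let $\Theta\ge1$, and let $c_1\in(0,1/Z)$ be a constant. Suppose that a function $G\le C\Theta$ satisfies
$$G\le0\ \text{on }\mathcal R,\qquad G\ge\tfrac12\ \text{on }\{z\le c_1H\},\qquad(P-I)G\ge-C\Theta p\ \text{on }\mathcal M.$$
Then $\nu(\mathcal R)\le C'\Theta$ for large $H$.

*Proof.* Put $J=\max(G,0)$. By (7) and (8), every rear fish sees at least $cN$ fish with $z\le c_1H$. Hence, $(P-I)J\ge c$ on $\mathcal R$.

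On $\mathcal M$, we have $(P-I)J\ge(P-I)G$ where $G>0$, and $(P-I)J\ge0$ elsewhere. On $\mathcal F$, we have $(P-I)J\ge-C\Theta\ge-C'\Theta p$. Therefore, (11) gives
$$0\ge-\bar J=\nu((P-I)J)\ge c\,\nu(\mathcal R)-C'\Theta,$$
which proves the lemma. ∎

### C.4. The Case $\mu>0$

Put $E=h_{s+\gamma}-H^{-\gamma}h_{s-\gamma}$. Then $|E|\le Cz^{-s}$, and (13) gives $(P-I)E\ge cz^{-s}d_\gamma$ on $\mathcal M$. Choose a small $c_0>0$, independent of $Z$, such that
$$G_\pm=h_s\pm c_0E\asymp z^{-s}.$$
Lemma C.1 gives $|(P-I)h_s|\le Cz^{-s}d_\zeta$. By (12), for sufficiently large $Z$,
$$\pm(P-I)G_\pm\ge cz^{-s-\gamma}\ge c'p\quad\text{on }\mathcal M. \tag{15}$$

For the upper bound, apply Lemma C.2 with $G=H^sG_+-C_1$ and $\Theta=H^s$. Here, $C_1$ is chosen large and then $c_1$ small; note that $(P-I)(-C_1\mathbf 1)=C_1p\ge0$. We obtain $\nu(\mathcal R)\le CH^s$. With $q=s-\gamma$, inequality (14) yields
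$$T\le CH^q\nu(z^{-q})\le CH^s.$$

For the lower bound, put $J=\min(1,C_2G_-)$. Choose $C_2$ so large that $J=1$ on $\mathcal F$ and $C_2(I-P)G_-\ge2p$ on $\mathcal M$. We claim that
$$(I-P)J\ge p+p\,\mathbf 1_{\{J<1\}}-CH^{-s} \tag{16}$$
everywhere. Where $J=1$, we have $(I-P)J\ge(I-P)\mathbf 1=p$. At points of $\mathcal M$ with $J<1$, we have $(I-P)J\ge C_2(I-P)G_-\ge2p$. On $\mathcal R$, Lemma C.1 gives $PJ\le C_2PG_-\le CH^{-s}$, and $p\le C/H$. This proves (16).

By (9), (11), and (16),
$$CH^{-s}\ge\bar J\ge1-CH^{-s}T.$$
Hence, $T\ge cH^s$.

### C.5. The Case $\mu\le0$

Put $\ell=\log(H/z)$. Let $f_1$ and $f_2$ be the first and second derivatives of $H^qh_q$ at $q=0$. Then
$$f_1=\ell+O(1),\qquad f_2=\ell^2+O(1+|\ell|).$$
Both have bounded averages, by (9).

Write $H^q(Ph_q-\Lambda(q)h_q)=e^{q\ell}R(q)$. The function $R$ is analytic near zero, and $R(0)=-p$. Lemma C.1 and Cauchy's estimates show that $R'(0)$ and $R''(0)$ are $O(d_\zeta)$. Differentiating at zero gives
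$$(P-I)f_1=-\mu-p\ell+O(d_\zeta), \tag{17}$$
and, when $\mu=0$,
$$(P-I)f_2=\Lambda''(0)-p\ell^2+O\bigl((1+|\ell|)d_\zeta\bigr). \tag{18}$$
The constants in these two estimates do not depend on $Z$.

**Suppose that $\mu<0$.** For large $C_1$, the function $G=1-C_1H^{-\gamma}h_{-\gamma}$ satisfies the hypotheses of Lemma C.2 with $\Theta=1$, by (13). Hence, $\nu(\mathcal R)\le C$. Applying (14) with $q=\pm\gamma$ gives $\nu(d_\gamma)\le C$.

We have $p\ell=p\log H+O(z^{-\gamma})$ and $d_\zeta\le Cd_\gamma$. Applying $\nu$ to (17) and using (11), we conclude that
$$|\mu|T=\log H+O(1).$$

**Suppose that $\mu=0$.** Put $G=f_1+h_\gamma+H^{-\gamma}h_{-\gamma}-C_1$, so that $G=\ell-C_1+O(1)$. By (12), (13), and (17), for sufficiently large $Z$,
$$(P-I)G\ge-p\ell-Cd_\zeta+cd_\gamma\ge-p\log H\quad\text{on }\mathcal M.$$
For large $C_1$, Lemma C.2 applies with $\Theta=\log H$ and gives $\nu(\mathcal R)\le C\log H$. By (14),
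$$\nu(z^{-\gamma})\le C,\qquad\nu\bigl((z/H)^\gamma\bigr)\le C\log H.$$
Since $\gamma<\zeta<1$, we also have
$$p\ell^2=p\log^2H+O(z^{-\gamma}\log H),\qquad(1+|\ell|)d_\zeta\le C\bigl(z^{-\gamma}\log H+(z/H)^\gamma\bigr).$$
Applying $\nu$ to (18) gives $\Lambda''(0)T=\log^2H+O(\log H)$. This completes the proof of Theorem 4.4. ∎

## Appendix D. Proof of Corollary 4.5

In the Klein model of $\mathbb H$, the set $B$ is the disk of Euclidean radius $\kappa$. Parametrize it as $\kappa w$ with $\|w\|\le1$. The area element is $\kappa^2(1-\kappa^2\|w\|^2)^{-3/2}dw$, and
$$\Delta=3\kappa\int_0^1\frac{\sqrt{\|w'-w\|^2-\kappa^2\det(w,w')^2}}{1-\kappa^2\|w+t(w'-w)\|^2}\,dt .$$
Since $|\det(w,w')|\le\|w'-w\|$, these expressions are analytic in $|\kappa|<1$, uniformly in $w$ and $w'$. Thus, $\mu$ is analytic in $\kappa\in(0,1)$, and $\Lambda$ is jointly analytic in $(q,\kappa)$. Where $\mu>0$, we have $\Lambda'(s)>0$, so $s$ is analytic as well.

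As $\kappa\to0$, we have $\mu\to-1$. For $q\in(0,1)$ and $D>0$, splitting the integral at $\Delta=D$ and using $a\ge\operatorname{area}(B)$ gives
$$\Lambda(q)\le\sup_B\mathcal A_q1\le\frac1{1-q}\Bigl(e^{-qD}+\frac{C_D}{\operatorname{area}(B)}\Bigr),$$
where $C_D$ depends only on $D$. Hence, $\Lambda(q)\to0$ as $\kappa\to1$. It follows that $\mu>0$ for $\kappa$ near one, and that $s\to1$.

Now fix a truncated circular cone filled by a lattice. As $\psi$ increases through $(\pi/2,\pi-\chi)$, the ratio $\kappa$ increases through $(0,1)$. By Appendix B, the delay is nondecreasing in $\psi$. Comparing the growth rates in Theorem 4.4 shows that the sign of $\mu$ is nondecreasing in $\kappa$, and that $s$ is nondecreasing where it is defined.

The zero set of $\mu$ is therefore an interval, and analyticity makes it a single point $\kappa_c$. At $\kappa_c$, we have $\Lambda(q)>1$ for every $q\in(0,1)$. By continuity, $s\to0$ as $\kappa\downarrow\kappa_c$. Finally, $s$ is nonconstant, nondecreasing, and analytic, so it is strictly increasing. ∎

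## Appendix E. Proof of Theorem 4.6

Strong connectivity gives $n_i\ge1$, so $n_i\asymp1+m_i$. By (8), $\sum_i1/n_i\asymp\log N$, which proves the estimate for $T_{\rm stc}$. The upper bounds on $T_{\rm dyn}$ follow from Theorems 4.1 and 4.4. It remains to prove that $g_{\rm dyn}\le CN^{-s}$ when $\mu>0$.

The gain does not depend on $\xi$, so we use the function $J\in[0,1]$ of Appendix C.4 with $\xi=1$. Since $P=\operatorname{diag}(1-p)W$, inequality (16) implies
$$(I-W)J=(I-P)J-p\,WJ\ge p\,\mathbf 1_{\{J<1\}}-CN^{-s}.$$
Write $\beta(f)=\sum_i\beta_if_i$. Because $\beta((I-W)J)=0$, we obtain
$$\beta(p\,\mathbf 1_{\{J<1\}})\le CN^{-s},\qquad\beta(|J-WJ|)\le CN^{-s}.$$
Stationarity and the triangle inequality then give $\beta(|J-W^kJ|)\le CkN^{-s}$ for every $k\ge1$.

On the set $\{J>1/2\}$, the function $z$ is bounded. For a constant $k_0$, this set therefore has at most $k_0$ fish, each with at most $k_0$ neighbors. Let $N>k_0$. By strong connectivity, from each fish $i$ with $J_i=1$ there is a path of some length $k\le k_0$ that leaves this set at its last step. Hence,
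$$J_i-(W^kJ)_i\ge\tfrac12k_0^{-k_0}.$$
Summing over $k\le k_0$ gives $\beta(\mathbf 1_{\{J=1\}})\le CN^{-s}$. Since $1/n_i\le2p_i$, we conclude that $g_{\rm dyn}\le2\beta(p)\le CN^{-s}$. ∎
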